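\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,setspace,sectsty}
\sectionfont{\centering}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}

\begin{document}
\onehalfspacing

\title{\bf Forward Determinant Deviations:\\ Removing Interactive Effects without Large Sample Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With few instruments, forward orthogonal deviations remove additive fixed effects from a dynamic panel regression without creating large sample bias, whatever the relative numbers of units ($n$) and periods ($T$). This paper obtains the same property for interactive effects. It first finds every moment restriction implied by $r$ factors and sequential exogeneity alone. All of them are generated by minors of order $r+1$ of the matrix of residuals. The minors are then combined into a forward transformation. Suppose the panel is stationary, the units are i.i.d.\ given ergodic common shocks, the factors are strong, the regressors are not perfectly predictable, and some moment conditions hold. Then the transformation yields a feasible estimator that is $\sqrt{nT}$-consistent, asymptotically normal, and correctly centered as $n$ and $T$ go to infinity at arbitrary relative rates. The number of factors may be unknown, and no mixing rate is needed. If the conditional error variances lie between known positive bounds, the estimator attains the semiparametric efficiency bound under heteroskedasticity of otherwise unknown form.
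\end{abstract}

\newpage

\section{Introduction}

Alvarez and Arellano (2003) showed that the generalized method of moments (GMM) estimator of a panel autoregression, computed with all available instruments, has an asymptotic bias when $T$ is comparable to $n$. Phillips (2024) showed that this bias can be avoided. If fixed effects are removed by forward orthogonal deviations (FOD) and few instruments are used per period, then, under a weak dependence condition, the bias term vanishes along every path on which the sample grows. This is a valuable property, because a researcher who has one panel cannot know which path describes it. Phillips's result concerns additive effects, and his limit distribution is a sequential one.

In a long panel it is hard to believe that unobserved characteristics have the same effect in every period. The usual remedy is to replace the additive effect by an interactive effect $\lambda_i'f_t$, where neither the loadings $\lambda_i$ nor the factors $f_t$ are observed. There are then incidental parameters in both dimensions, and no known linear transformation removes them. Does FOD have a counterpart in this model? And if so, must efficiency be given up to obtain an estimator that is correctly centered for every $n/T$? This paper shows that a counterpart exists and that, in stationary panels, it costs nothing asymptotically.

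Earlier work falls into two groups. The first group estimates the factors by least squares or likelihood methods. The least squares estimator of Bai (2009) has bias terms of orders $1/n$ and $1/T$. Moon and Weidner (2017) allow for predetermined regressors and correct the bias when $n/T$ has a finite positive limit. Bai (2023) shows that a quasi-maximum likelihood estimator of a first-order autoregression attains the Gaussian efficiency bound if $n/T^3\rightarrow0$ and the error variance depends only on $t$.

The second group quasi-differences the loadings away. Holtz-Eakin, Newey, and Rosen (1988), Ahn, Lee, and Schmidt (2013), and Kuersteiner and Prucha (2020) do so for fixed $T$. The last of these papers generalizes FOD, treating the factors as parameters. Kaddoura (2026) treats fixed $n$ by instrumenting one factor proxy with another. The paper most closely related to this one is Juodis and Sarafidis (2022). Their GMM estimators have no bias of order $1/n$ or $1/T$ and are asymptotically mixed normal, as $n\rightarrow\infty$, for any $T$. I am not aware of an efficiency result for those estimators, or for any other estimator of this model that leaves $n/T$ unrestricted.

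This paper has three main results. Theorem \ref{all_thm} finds all the moment restrictions that follow from $r$ factors and sequential exogeneity alone. They are generated by determinants of residuals from $r+1$ distinct periods.

Theorem \ref{bias_thm} concerns a forward average of these determinants, which will be called the forward determinant deviations (FDD) transformation. The transformed errors have conditional mean zero for all $n$ and $T$. Given relevant instruments, moment bounds, and a consistent starting value, the FDD estimator has no asymptotic bias whenever $nT\rightarrow\infty$. Either dimension may stay fixed.

Theorems \ref{joint_thm} and \ref{eff_thm} contain the principal result. They assume a stationary panel with strong factors, units that are i.i.d.\ given ergodic common shocks, regressors that are not perfectly predictable, and some moment conditions. All the instruments are then constructed from the panel itself. The estimator is asymptotically normal and correctly centered, with consistent standard errors, whenever $\min(n,T)\rightarrow\infty$. It attains the semiparametric efficiency bound if the conditional error variances lie between known positive bounds. Those variances may otherwise depend in any way on the loadings, the common shocks, and a unit's entire past. The estimator can therefore improve on bias-corrected least squares even when $n=T$. No rate is imposed on the decay of feedback from errors to later regressors.

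The reason for these conclusions is that estimated factors and loadings are used only as instruments. Errors in them cannot disturb the moment restrictions. They affect only the variance, so consistency at any rate is enough.

Several ingredients are borrowed. FOD is due to Arellano and Bover (1995). Vanishing minors are an old tool of factor analysis, and Bai and Mones (2025) use minors of covariance matrices to identify a dynamic panel model. With one factor, the quasi-differences of Juodis and Sarafidis (2022) are $2\times2$ determinants. Bonhomme, Dano, and Graham (2025) characterize moment restrictions under feedback in parametric models with unit effects. Hayakawa (2009) obtains efficiency under additive effects by purging the instruments with past data. Spending a vanishing part of the sample on nuisance estimates follows Bickel (1982), the nonparametric weights follow Stone (1977) and Robinson (1987), and the rank penalty follows Bai and Ng (2002).

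\section{Forward Determinant Deviations}

\subsection{The model and its moment restrictions}

The regression is
\begin{equation}\label{model}
y_{i,t}=x_{i,t}'\beta+\lambda_i'f_t+v_{i,t}\qquad(t=1,\ldots,T,\ i=1,\ldots,n),
\end{equation}
where $x_{i,t}$ is $K\times1$ and may contain lags of $y_{i,t}$. The vectors $\lambda_i$ and $f_t$ are $r\times1$, with $r\ge1$ fixed. Stacking the units gives $y_t=X_t\beta+\Lambda f_t+v_t$. Set $u_t(b):=y_t-X_tb$ and $u_t:=u_t(\beta)$.

Let $h_t:=(X_1,u_1,\ldots,X_{t-1},u_{t-1},X_t)$ be the history at $t$. Given the effects, sequential exogeneity says that
\begin{equation}\label{seq}
E(u_t|h_t)=\theta_t\quad(t=1,\ldots,T),\qquad\rank(\theta_1,\ldots,\theta_T)\le r,
\end{equation}
for some nonrandom vectors $\theta_t$. Call a real function of $(X_1,u_1,\ldots,X_T,u_T)$ an \emph{exact moment function} if it has mean zero under every finitely supported distribution that satisfies (\ref{seq}). Finite support avoids questions of integrability, and it makes the ``only if'' part of the following theorem stronger.

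\begin{theorem}\label{all_thm}
A function is an exact moment function if and only if it is a finite sum of terms
\begin{equation}\label{term}
\zeta(h_t)\,\det(U_J)\prod_{s\in J'}u_{i_s,s}.
\end{equation}
Here $\zeta$ is an arbitrary function, $J$ and $J'$ are disjoint subsets of $\{t,\ldots,T\}$, and $U_J$ is an $(r+1)\times(r+1)$ submatrix of $(u_1,\ldots,u_T)$ with columns $J$. The $i_s$ are arbitrary units, and $J'$ may be empty.
\end{theorem}

Proofs are in the appendix. Theorem \ref{all_thm} shows that determinants play the part that differences play with additive effects. It also shows that (\ref{seq}) implies no moment restriction unless $n>r$ and $T>r$. Both inequalities are assumed from now on.

\subsection{The estimator}

The estimator uses three sets of instruments: an $n\times K$ matrix $Z_t$ for the regressors, an $n\times r$ matrix $W$ for the loadings, and $r\times1$ vectors $g_t$ for the factors. For $t<T$, define the forward averages
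\[
\overline U_t(b):=\frac1{T-t}\sum_{s>t}u_s(b)g_s',\qquad D_t(b):=\frac1nW'\overline U_t(b).
\]
Let $\adj(\cdot)$ denote the adjugate of a matrix. The FDD transformed residual is
\begin{equation}\label{fdd}
\ddot u_t(b):=\det(D_t(b))\,u_t(b)-\overline U_t(b)\adj(D_t(b))\,\frac{W'u_t(b)}n.
\end{equation}
To see the link with FOD, take $r=1$ and $f_t=g_t=1$. Then $\overline U_t$ is the forward mean $\overline u_t$, and $\ddot u_t=(W'\overline u_t/n)u_t-(W'u_t/n)\overline u_t$. At $b=\beta$, both scalars estimate $W'\Lambda/n$. For large $n$, therefore, $\ddot u_t$ is nearly proportional to $u_t-\overline u_t$.

The link with Theorem \ref{all_thm} comes from the formula for a bordered determinant and the Cauchy--Binet formula. For any $n\times1$ vector $z$, and with $b$ suppressed,
\begin{equation}\label{cb}
\begin{split}
z'\ddot u_t&=n^{-r}\det\left[(z,W)'(u_t,\overline U_t)\right]\\
&=\sum_{t<s_1<\cdots<s_r}\frac{\det(g_{s_1},\ldots,g_{s_r})}{n^r(T-t)^r}\,
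\det\left[(z,W)'(u_t,u_{s_1},\ldots,u_{s_r})\right].
\end{split}
\end{equation}
No period appears twice in any term of this sum.

Given a starting value $\widetilde\beta$, the FDD estimator $\widehat\beta$ is the solution nearest to $\widetilde\beta$ of
\[
S(b):=\sum_{t=1}^{T-1}Z_t'\ddot u_t(b)=0.
\]
If there is no solution, set $\widehat\beta:=\widetilde\beta$. These are $K$ polynomial equations of degree at most $r+1$. For standard errors, let $\xi_t(b)$ be $S(b)$ minus the value it takes when $u_t(b)$ is replaced by a vector of zeros, and set
\[
\widehat A:=-\frac1{nT}\frac{\partial S(\widehat\beta)}{\partial b'},\qquad
\widehat\Omega:=\frac1{nT}\sum_{t=1}^T\xi_t(\widehat\beta)\xi_t(\widehat\beta)',\qquad
\widehat V:=\widehat A^{-1}\widehat\Omega\widehat A'^{-1}.
\]

\subsection{When large sample bias is absent}

Some definitions are needed to state the next theorem. Let $R:=W'\Lambda/n$ and $Q:=\det(R)I_n-W\adj(R)'\Lambda'/n$. Let $H_t:=(T-t)^{-1}\sum_{s>t}f_sg_s'$ for $t<T$, and $H_T:=0$. Define
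\begin{equation}\label{psi}
\Psi_t:=Q\left[\det(H_t)Z_t-\sum_{s<t}\frac{g_t'\adj(H_s)f_s}{T-s}\,Z_s\right].
\end{equation}
Because $\Lambda'Q=0$, we have $\Lambda'\Psi_t=0$. With $\|\cdot\|$ the Euclidean norm of all the entries of an array, set
\[
a_t:=\|f_t\|^2+\|g_t\|^2+\left(\|Z_t\|^2+\|X_t\|^2+\|v_t\|^2\right)/n.
\]
The following conditions refer to a sequence of panels, whose distributions may change with $(n,T)$:
\begin{itemize}
\item[A1:] there are $\sigma$-fields $\F_1\subset\cdots\subset\F_{T+1}$ such that $\Lambda$, $W$, and all the $f_s$ and $g_s$ are $\F_1$-measurable, $Z_t$ is $\F_t$-measurable, $v_t$ is $\F_{t+1}$-measurable, and $E(v_t|\F_t)=0$;
\item[A2:] $E[(e'v_t)^4|\F_t]\le M\|e\|^4$ for all $e\in\mathbb R^n$ and some constant $M$;
\item[A3:] $(\|\Lambda\|^2+\|W\|^2)/n$ and $\max_t(T-t+1)^{-1}\sum_{s\ge t}a_s$ are $O_p(1)$;
\item[A4:] $\widetilde\beta\pto\beta$, and $A_{n,T}:=(nT)^{-1}\sum_t\Psi_t'X_t\pto A$, a nonrandom nonsingular matrix; and
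\item[A5:] $\max_ta_t=o_p(T)$, and $\Omega_{n,T}:=(nT)^{-1}\sum_t\Psi_t'E(v_tv_t'|\F_t)\Psi_t\pto\Omega$, a nonrandom matrix.
\end{itemize}

The first assumption makes $Z_t$ predetermined and $W$ and $g_t$ strictly exogenous. It leaves feedback unrestricted. The second allows heteroskedasticity and weak cross-sectional dependence. The third bounds sample second moments. The fourth asks for relevant instruments and a consistent starting value, which serves only to select a root. The fifth is needed only for normality. None of them requires that $W$ estimate $\Lambda$ or that $g_t$ estimate $f_t$.

\begin{theorem}\label{bias_thm}
(a) If A1 and A2 hold, then $E[\ddot u_t(\beta)|\F_t]=0$ for all $n$, $T$, and $t<T$.

(b) If A1 through A4 hold and $nT\rightarrow\infty$, then
\[
\sqrt{nT}(\widehat\beta-\beta)=A_{n,T}^{-1}\frac1{\sqrt{nT}}\sum_{t=1}^T\Psi_t'v_t+O_p\left(\sqrt{\frac{\ln T}{nT}}\right),
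\]
and $E(\Psi_t'v_t|\F_t)=0$.

(c) If A1 through A5 hold and $T\rightarrow\infty$, with $n$ fixed or varying in any way, then $\sqrt{nT}(\widehat\beta-\beta)\dto N(0,A^{-1}\Omega A'^{-1})$ and $\widehat V\pto A^{-1}\Omega A'^{-1}$.
\end{theorem}

Part (b) is the counterpart for interactive effects of Theorem 1 in Phillips (2024). It does not need his bound on sums of covariances between errors and future regressors.

\subsection{A joint limit and efficiency result}

It remains to construct the instruments and the starting value, and to do so efficiently. In this subsection the data come from one infinite array, indexed by $i\ge1$ and $t\in\mathbb Z$, that satisfies (\ref{model}). Let $c:=(c_t)_{t\in\mathbb Z}$ be a sequence of common shocks, with $f_t$ a subvector of $c_t$. Let $\G_{i,t}$ be the completed $\sigma$-field generated by $c$, $\lambda_i$, the $x_{i,s}$ for $s\le t$, and the $v_{i,s}$ for $s<t$. Assume
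\begin{itemize}
\item[A6:] given $c$, the processes $(\lambda_i,x_{i,t},v_{i,t})_{t\in\mathbb Z}$ are i.i.d.\ across $i$; these processes and $c$ are jointly strictly stationary; and $c$ is ergodic;
\item[A7:] $E(v_{i,t}|\G_{i,t})=0$ and $E(v_{i,t}^4|\G_{i,t})\le M$;
\item[A8:] $x_{i,t}$, $f_t$, and $\lambda_i$ have finite second moments, and $\Sigma_f:=E(f_tf_t')$ and $\Sigma_\lambda:=E(\lambda_i\lambda_i')$ are positive definite; and
\item[A9:] $E[\text{Var}(x_{i,t}|\G_{i,t-p})]$ is positive definite for some $p\ge1$.
\end{itemize}

Assumption A6 lets the regressors depend in any stationary way on the loadings, the common shocks, and a unit's past errors. They need not have a factor structure, and they may have long memory. Assumption A7 is sequential exogeneity with a moment bound. Assumption A8 makes the factors strong. Assumption A9 excludes regressors that are constant over time or common to all units. It holds with $p=K$ in an autoregression of order $K$ with $E(v_{i,t}^2)>0$, for the prediction error is then a unit triangular transformation of $(v_{i,t-1},\ldots,v_{i,t-K})'$.

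A vanishing part of the sample is set aside. Label the observations so that units $1,\ldots,n$ are the \emph{main} units and $n_0$ further units are \emph{reserved}. Periods $1,\ldots,T$ are the \emph{main} periods, periods $1-T_0,\ldots,0$ are the \emph{initial} periods, and $L$ earlier periods supply lags.

Cut the real line at the points $j/2^L$ with $|j|\le L2^L$. Applied to each coordinate, this divides the possible values of $(x_{i,t},\ldots,x_{i,t-L},y_{i,t-1},\ldots,y_{i,t-L})$ into a finite number $N_L$ of \emph{cells}. Choose nonrandom $n_0$, $T_0$, and $L$ so that
\begin{equation}\label{tuning}
n_0,T_0,L\rightarrow\infty,\qquad n_0/n\rightarrow0,\qquad(T_0+L)/T\rightarrow0,\qquad N_L/n_0\rightarrow0.
\end{equation}
This is possible whenever $\min(n,T)\rightarrow\infty$. For example, take $n_0=\lceil\sqrt n\rceil$, $T_0=\lceil\sqrt T\rceil$, and the largest $L\le T_0$ with $N_L\le\sqrt{n_0}$. Finally, choose constants $0<\underline s\le\overline s<\infty$, and let $\omega(s)$ be the reciprocal of the point of $[\underline s,\overline s]$ nearest to $s$.

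The construction has four steps.
\begin{enumerate}
\item Let $m:=\min(n_0,T_0)$. Using the reserved units in the initial periods, minimize
\[
\frac1{n_0T_0}\sum_{j,t}(y_{j,t}-x_{j,t}'b-\Theta_{j,t})^2+m^{-1/4}\rank(\Theta)
\]
over $b$ and the matrix $\Theta$, to within $1/m$. Call the result $(\widetilde\beta,\widetilde\Theta)$, and use $\rank(\widetilde\Theta)$ as the number of factors. Let the columns of $\widetilde\Lambda$ be a basis for the column space of $\widetilde\Theta$. Set $\widetilde u_{i,t}:=y_{i,t}-x_{i,t}'\widetilde\beta$ for all units and periods.
\item In each initial and main period, regress the reserved units' $\widetilde u_{j,t}$ on $\widetilde\Lambda$. Let $g_t$ be the coefficients and $\widetilde v_{j,t}$ the residuals. For each main unit, regress $\widetilde u_{i,t}$ on $g_t$ over the initial periods. The coefficients $w_i'$ form the $i$th row of $W$.
\item For a main unit $i$, let $\widetilde\sigma_{i,t}^2$ be the average of $\widetilde v_{j,t}^2$ over the reserved units that are in the same cell as $i$ in period $t$, or zero if there are none. Set $\widetilde\omega_{i,t}:=\omega(\widetilde\sigma^2_{i,t})$.
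\item Using the main units in the initial periods, choose $K\times r$ matrices $\widetilde\Gamma_i$ and $\widetilde\Pi_t$ to minimize $\sum_{i,t}\widetilde\omega_{i,t}\|x_{i,t}-\widetilde\Gamma_ig_t-\widetilde\Pi_tw_i\|^2$. Then, in each main period, regress $x_{i,t}-\widetilde\Gamma_ig_t$ on $w_i$ across the main units, with weights $\widetilde\omega_{i,t}$. The $i$th row of $Z_t$ is $\widetilde\omega_{i,t}$ times the transposed residual.
\end{enumerate}
The FDD estimator is computed from the main units and periods. It does not depend on the basis chosen in Step 1. A change of basis leaves $Z_t$ unchanged and multiplies the two determinants in the second line of (\ref{cb}) by reciprocal constants.

To describe the limit distribution, let $\sigma^2_{i,t}:=E(v_{i,t}^2|\G_{i,t})$ and $\omega_{i,t}:=\omega(\sigma^2_{i,t})$. Let $\I_i$ be the $\sigma$-field of shift-invariant events of $(c_t,\lambda_i,x_{i,t},v_{i,t})_{t\in\mathbb Z}$. It represents all the permanent characteristics of unit $i$. The next lemma defines the part of the regressors that cannot be imitated by a small change in the loadings and factors.

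\begin{lemma}\label{proj_lemma}
Assume A6 through A9. There are square-integrable $K\times r$ matrices $\Gamma_i$ and $\Pi_t$, with $\Gamma_i$ measurable with respect to $\I_i$ and $\Pi_t$ a stationary function of $c$, such that $x^*_{i,t}:=x_{i,t}-\Gamma_if_t-\Pi_t\lambda_i$ and $z^*_{i,t}:=\omega_{i,t}x^*_{i,t}$ are $\G_{i,t}$-measurable and
\begin{equation}\label{orth}
E(z^*_{i,t}f_t'|\I_i)=0,\qquad E(z^*_{i,t}\lambda_i'|c)=0.
\end{equation}
These properties determine $x^*_{i,t}$. Moreover, $A_*:=E(z^*_{i,t}x_{i,t}')=E(\omega_{i,t}x^*_{i,t}x^{*\prime}_{i,t})$ is positive definite.
\end{lemma}

Set $\Omega_*:=E(\sigma^2_{i,t}z^*_{i,t}z^{*\prime}_{i,t})$ and $V_*:=A_*^{-1}\Omega_*A_*^{-1}$.

\begin{theorem}\label{joint_thm}
Assume A6 through A9 and (\ref{tuning}). Along every sequence with $\min(n,T)\rightarrow\infty$, the FDD estimator based on Steps 1 through 4 satisfies
\[
\sqrt{nT}(\widehat\beta-\beta)=A_*^{-1}\frac1{\sqrt{nT}}\sum_{i=1}^n\sum_{t=1}^Tz^*_{i,t}v_{i,t}+o_p(1)\dto N(0,V_*),
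\]
and $\widehat V\pto V_*$.
\end{theorem}

If $\underline s=\overline s$, the weights are constant and Step 3 can be skipped. Then $V_*$ is the population version of the least squares sandwich variance in Bai (2009) and Moon and Weidner (2017). If instead $[\underline s,\overline s]$ contains the conditional variances, the next theorem shows that no regular estimator does better.

Regularity is defined by local changes in $\beta$, the loadings, and the factors. Let $N$ be the total number of observations, so that $N/(nT)\rightarrow1$. Take $\delta\in\mathbb R^K$, a square-integrable $\I_i$-measurable vector $\alpha_i$, and a square-integrable stationary function $\pi_t$ of $c$. Take also a bounded stationary function $\rho_{i,t}$ of $v_{i,t}$ and the information in $\G_{i,t}$, with $E(\rho_{i,t}|\G_{i,t})=0$ and $E(\rho_{i,t}v_{i,t}|\G_{i,t})=1$. The same functions are used for every unit. Set
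\[
\mu_{i,t}:=N^{-1/2}(x_{i,t}'\delta+\alpha_i'f_t+\lambda_i'\pi_t)+N^{-1}\alpha_i'\pi_t.
\]
A \emph{local alternative} reweights the conditional distribution of each sampled $y_{i,t}$ given $\G_{i,t}$ by $1+\mu_{i,t}\rho_{i,t}$. If $|\mu_{i,t}|\sup|\rho_{i,t}|>1/2$, it shifts that distribution by $\mu_{i,t}$ instead. It does not change the distribution of $c$ and the presample, or the conditional distribution of the regressors given past outcomes and regressors and these variables.

The conditional mean of $y_{i,t}$ moves by exactly $\mu_{i,t}$. The alternative therefore satisfies (\ref{model}) and sequential exogeneity with parameters $\beta+\delta/\sqrt N$, $\lambda_i+\alpha_i/\sqrt N$, and $f_t+\pi_t/\sqrt N$, although it need not be stationary. An estimator is \emph{regular} if $\sqrt N$ times its error has the same limit distribution under all local alternatives.

\begin{theorem}\label{eff_thm}
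Assume the conditions of Theorem \ref{joint_thm}, and that $\underline s\le\sigma^2_{i,t}\le\overline s$ with probability one. Then
\[
V_*=\left[E\left(x^*_{i,t}x^{*\prime}_{i,t}/\sigma^2_{i,t}\right)\right]^{-1},
\]
and $\widehat\beta$ is regular. If the limit distribution of any regular estimator has variance matrix $V$, then $V-V_*$ is positive semidefinite.
\end{theorem}

\section{An Example}

Consider the stationary autoregression
\[
y_{i,t}=\beta y_{i,t-1}+\lambda_i'f_t+\sigma_i\varepsilon_{i,t},\qquad|\beta|<1.
\]
Let $c_t=f_t$ be stationary and ergodic, and let $(\lambda_i,\sigma_i)$ be i.i.d., with $\Sigma_f$ and $\Sigma_\lambda$ finite and positive definite and $\sigma_i^2$ bounded above and away from zero. Let the $\varepsilon_{i,t}$ be i.i.d.\ with mean zero, variance one, and a finite fourth moment. Suppose these three collections are independent. Then A6 through A9 hold with $p=1$. Also $\sigma^2_{i,t}=\sigma_i^2$, because $\sigma_i^2$ is the limit of averages of past squared errors.

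The regressor is
\[
y_{i,t-1}=\lambda_i'\sum_{j\ge0}\beta^jf_{t-1-j}+\sigma_i\sum_{j\ge0}\beta^j\varepsilon_{i,t-1-j}.
\]
The first term has the form $\Pi_t\lambda_i$. The second, multiplied by $\omega(\sigma_i^2)$, satisfies (\ref{orth}): it has mean zero given $(c,\lambda_i)$, and the time averages of its products with $f_t$ tend to zero in mean square. Hence the second term is $x^*_{i,t}$. If $[\underline s,\overline s]$ contains the support of $\sigma_i^2$, Theorem \ref{joint_thm} gives
\[
\sqrt{nT}(\widehat\beta-\beta)\dto N(0,\,1-\beta^2)\qquad(\min(n,T)\rightarrow\infty).
\]

This is the variance that Alvarez and Arellano (2003) found with an additive effect and homoskedastic errors, and there is no bias term. It is attained here with an unknown number of factors and unknown unit variances. The sequences $n=2^T$ and $T=2^n$ are both covered. With constant weights, the limit variance is the least squares value $(1-\beta^2)E(\sigma_i^4)/[E(\sigma_i^2)]^2$, which is larger unless $\sigma_i^2$ is constant.

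\section{Conclusion}

The absence of large sample bias under forward deviations is not limited to additive effects. With interactive effects and sequential exogeneity, the available moment restrictions are generated by determinants, and a forward average of those determinants takes the place of FOD. Because the restrictions are exact, estimated factors, loadings, and variances need only be consistent. Under A6 through A9, this gives correctly centered normal inference however $n$ and $T$ go to infinity. With known positive bounds on the error variances, it also gives efficiency.

The results have limits. Theorem \ref{joint_thm} concerns a fixed distribution with strong factors, and it is not claimed to be uniform over weak factors. When $n$ or $T$ is fixed, Theorem \ref{bias_thm} requires that relevant instruments and a consistent starting value be supplied. Finally, no simulations are reported. Setting observations aside and estimating weights by cells may be costly in a small panel.

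\section*{Appendix: Proofs}

Throughout, $C$ denotes a nonnegative $O_p(1)$ random variable that does not depend on the period or set of periods under consideration. It may change from line to line. The abbreviation wpa1 means with probability approaching one. The norm of a multilinear map is the Euclidean norm of its coefficients.

\subsection*{Theorem \ref{all_thm} proof}

Call a polynomial in $(u_t,\ldots,u_T)$ multi-affine if it is affine in each $u_s$ when the others are held fixed. For such a polynomial $P$, conditioning successively on $h_T,h_{T-1},\ldots,h_t$ gives
\begin{equation}\label{affine}
E[P(u_t,\ldots,u_T)|h_t]=P(\theta_t,\ldots,\theta_T).
\end{equation}
The factor multiplying $\zeta(h_t)$ in (\ref{term}) is multi-affine and vanishes on matrices of rank at most $r$. This proves sufficiency.

For necessity, let $\mathcal V_t$ be the finite-dimensional space of multi-affine polynomials in $(u_t,\ldots,u_T)$. Let $\mathcal N_t$ be the subspace of those that vanish whenever $\rank(u_t,\ldots,u_T)\le r$. The second fundamental theorem of invariant theory states that the polynomials vanishing on all matrices of rank at most $r$ form the ideal generated by the minors of order $r+1$ (Bruns and Vetter, 1988, Section 7). Each minor is homogeneous in each column. Taking homogeneous components therefore shows that $\mathcal N_t$ is spanned by the products $\det(U_J)\prod_{s\in J'}u_{i_s,s}$ in (\ref{term}).

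Let $\phi$ be an exact moment function. I show by backward induction on $t$ that, after terms of the form (\ref{term}) are subtracted, $\phi=P(h_t;u_t,\ldots,u_T)$ with $P(h_t;\cdot)\in\mathcal V_t$. Subtracting such terms preserves exactness. The claim is trivial for $T+1$, where $\mathcal V_{T+1}$ consists of the constants, $\mathcal N_{T+1}=\{0\}$, and $X_{T+1}$ is a dummy argument.

Suppose the claim holds for $t+1$. Fix a complement $\mathcal V'$ of $\mathcal N_{t+1}$ in $\mathcal V_{t+1}$. After subtracting more terms, we may assume $P(h_t,u_t,X_{t+1};\cdot)\in\mathcal V'$. Fix a value $h$ of $h_t$ and a matrix $\theta=(\theta_{t+1},\ldots,\theta_T)$ of rank at most $r$. Let $\nu$ be any finitely supported distribution of $(u_t,X_{t+1})$ under which $u_t$ has mean zero.

Now build a distribution for the data. Fix $X_1,\ldots,X_t$ at their values in $h$. Let $u_1,\ldots,u_{t-1}$ be their values in $h$ multiplied by independent fair signs. Draw $(u_t,X_{t+1})$ from $\nu$ if $h_t=h$, and set it to zero otherwise. Set $u_s=\theta_s$ for $s>t$, and set the remaining regressors to zero. This distribution satisfies (\ref{seq}) and gives $h$ positive probability. Hence $\psi(u,X):=P(h,u,X;\theta)$ has the same mean under all such $\nu$.

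Consider the convex hull of the points $(u,\psi(u,X))$ in $\mathbb R^{n+1}$. It projects onto all of $\mathbb R^n$, and it has exactly one point above $u=0$. If it had an interior point above some $u$, averaging with a point above $-u$ would give an interior point above zero, which is impossible. So it lies in a hyperplane, and the hyperplane is not vertical. Thus $\psi$ is affine in $u$ and free of $X$.

Evaluations at the matrices $\theta$ span the dual of $\mathcal V'$, because $\mathcal V'\cap\mathcal N_{t+1}=\{0\}$. Every coefficient of $P$ is therefore affine in $u_t$ and free of $X_{t+1}$. This is the claim for $t$. Finally, at $t=1$, degenerate distributions show that $P(X_1;\cdot)\in\mathcal N_1$. \qed

\subsection*{Theorem \ref{bias_thm} proof}

The proof uses two lemmas.

\begin{alemma}\label{mart}
Assume A1 and A2, and fix $k\ge1$. For each $I=\{t_1<\cdots<t_k\}$, let $B_I$ be an $\F_{t_1}$-measurable $k$-linear map from $(\mathbb R^n)^k$ into a given Euclidean space. Write $B_I(v_I):=B_I(v_{t_1},\ldots,v_{t_k})$. Then, for $x,y>0$,
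\[
\Pr\Big(\Big\|\sum_IB_I(v_I)\Big\|>x\Big)\le\Pr\Big(\sum_I\|B_I\|^2>y\Big)+M^{k/2}y/x^2.
\]
\end{alemma}

\noindent{\em Proof}: Suppose first that $\sum_I\|B_I\|^2\le y$ always. Grouping by $t_k$ writes the sum as $\sum_tG_tv_t$, with $G_t$ an $\F_t$-measurable matrix. By A1 and A2, $E\|\sum_tG_tv_t\|^2\le M^{1/2}\sum_tE\|G_t\|^2$. If $k>1$, each $G_t$ is a sum of the same kind with $k-1$ in place of $k$. Induction gives $E\|\sum_IB_I(v_I)\|^2\le M^{k/2}y$.

In general, multiply $B_I$ by the indicator of the event $\sum_{I':\min I'\le t_1}\|B_{I'}\|^2\le y$. This indicator is $\F_{t_1}$-measurable, and the modified maps satisfy the bound just assumed. Nothing is changed when $\sum_I\|B_I\|^2\le y$. Chebyshev's inequality completes the proof. \qed

\medskip

By (\ref{cb}), $S(b)=\sum_JS_J(u_J(b))$. Here $J$ ranges over the sets of $r+1$ periods, and $S_J$ is multilinear and $\F_{\min J}$-measurable. Also, $S_J$ vanishes when all its arguments lie in the column space of $\Lambda$. Substituting $u_t=\Lambda f_t+v_t$ gives
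\begin{equation}\label{expand}
S(\beta)=\sum_{1\le|I|\le r+1}B_I(v_I),
\end{equation}
where $B_I$ is the sum of $S_J$ over $J\supset I$, with $\Lambda f_j$ inserted for each $j\in J\setminus I$. Because $\min J\le\min I$, the map $B_I$ is $\F_{\min I}$-measurable.

The linear terms are $B_{\{t\}}(v_t)=\Psi_t'v_t$. To verify this, note that $z'\ddot u_t$ is the determinant of $(z,W/n)'(u_t,\overline U_t)$. When all errors are zero, this matrix is $(z,W/n)'\Lambda(f_t,H_t)$. If $R$ and $H_t$ are invertible, it has rank $r$ and adjugate
\[
\det(R)\det(H_t)\begin{pmatrix}1\\-H_t^{-1}f_t\end{pmatrix}\begin{pmatrix}1&-z'\Lambda R^{-1}\end{pmatrix}.
\]
By Jacobi's formula, the part of $z'\ddot u_t$ that is linear in the errors is then
\[
(Qz)'\Big[\det(H_t)v_t-\frac1{T-t}\sum_{s>t}v_sg_s'\adj(H_t)f_t\Big].
\]
The formula extends to singular $R$ and $H_t$ by continuity. Summing over $t$ and collecting the coefficients of each $v_t$ gives (\ref{psi}).

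Set $\tau_t:=T-t+1$ and $a^*:=\max_ta_t$. Assumption A3 and summation by parts give
\begin{equation}\label{abel}
\sum_ta_tq_t\le C\sum_tq_t\quad\text{whenever }0\le q_1\le\cdots\le q_T.
\end{equation}
Also $a_t\le\min(a^*,C\tau_t)$, so that
\begin{equation}\label{amax}
a_t\le C(a^*\tau_t)^{1/2}.
\end{equation}

\begin{alemma}\label{coef}
Assume A3. For every $t$,
\begin{equation}\label{bounds}
\|\Psi_t\|^2\le Cna_t(T/\tau_t)^{1/2},\qquad\sum_{I:\,|I|\ge2,\ \min I=t}\|B_I\|^2\le Ca_t/\tau_t.
\end{equation}
As polynomials in $\delta$, $\xi_t(\beta+\delta)$ has coefficients bounded by $Cna_t(T/\tau_t)^{1/4}$, and $S(\beta+\delta)$ has coefficients bounded by $CnT$.
\end{alemma}

\noindent{\em Proof}: Expand the determinants in (\ref{cb}) by Leibniz's formula, and use $T-s\ge\tau_s/2$ for $s<T$. This gives
\[
\|S_J\|\le Cn^{(1-r)/2}\tau_{\min J}^{-r}\prod_{j\in J}a_j^{1/2}.
\]
Inserting $\Lambda f_j$, $u_j$, or a column of $X_j$ multiplies the bound by at most $C(na_j)^{1/2}$.

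Let $|I|=k$ and $\min I=t$. A set $J\supset I$ with $\min J=t$ has $r+1-k$ further elements, all after $t$. A set $J\supset I$ with $\min J=s<t$ has $r-k$ further elements besides $s$, all after $s$. Since $\sum_{j>s}a_j\le C\tau_s$,
\begin{equation}\label{count}
\sum_{J\supset I}\tau_{\min J}^{-r}\prod_{j\in J\setminus I}a_j\le C\Big(\tau_t^{1-k}+\sum_{s<t}a_s\tau_s^{-k}\Big).
\end{equation}
Apply (\ref{abel}) with $q_s=\max(\tau_s,\tau_t)^{-k}$. The right-hand side of (\ref{count}) is at most $C\tau_t^{1-k}$ if $k\ge2$. If $k=1$, it is at most $C[1+\ln(T/\tau_t)]\le C(T/\tau_t)^{1/4}$.

Now $\|B_I\|$ is at most $Cn^{1-k/2}\prod_{j\in I}a_j^{1/2}$ times (\ref{count}). For $k=1$ this is the first bound in (\ref{bounds}). For $k\ge2$, squaring and summing over the $k-1$ later elements of $I$ gives at most $Ca_t\tau_t^{2-2k}\tau_t^{k-1}\le Ca_t/\tau_t$.

Finally, the coefficients of $S_J(u_J(\beta+\delta))$ are bounded by $Cn\tau_{\min J}^{-r}\prod_{j\in J}a_j$. Since $\xi_t(b)=\sum_{J\ni t}S_J(u_J(b))$, the bound for $\xi_t$ follows from (\ref{count}) with $k=1$. The bound for $S$ follows by summing over $t$ and using (\ref{abel}). \qed

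\medskip

\noindent{\em Part (a).} By (\ref{cb}), each entry of $\ddot u_t(\beta)$ is multi-affine in $(u_t,\ldots,u_T)$, with $\F_1$-measurable coefficients. It vanishes at $(\Lambda f_t,\ldots,\Lambda f_T)$. The argument for (\ref{affine}) applies with $\F_s$ in place of $h_s$, and A2 ensures conditional integrability.

\medskip

\noindent{\em Part (b).} The matrix $\Psi_t$ is $\F_t$-measurable, so $E(\Psi_t'v_t|\F_t)=0$. By (\ref{abel}) and (\ref{bounds}), $\sum_t\|\Psi_t\|^2\le CnT$ and $\sum_{|I|\ge2}\|B_I\|^2\le C\ln T$. Lemma \ref{mart} and (\ref{expand}) give
\begin{equation}\label{score}
S(\beta)=\sum_t\Psi_t'v_t+O_p(\sqrt{\ln T}),\qquad\sum_t\Psi_t'v_t=O_p(\sqrt{nT}).
\end{equation}

Write the derivative of $S(\beta)$ with respect to $u_t$ as $(\Psi_t+\Delta_t)'$. By (\ref{expand}), $\Delta_t'$ is the sum of $B_I(v_I)$ over $I\ni t$ with $|I|\ge2$, the argument for period $t$ being left open. Fix $\gamma\in\{0,1/2\}$, and consider the array $(\tau_t^{\gamma/2}\Delta_t)_{t\le T}$. It is a sum of multilinear maps evaluated at $v_{I'}$, for nonempty sets $I'$. The map for $I'$ has coefficients $(\tau_t^{\gamma/2}B_{I'\cup\{t\}})_{t\notin I'}$, which are $\F_{\min I'}$-measurable. The squared norms of all these maps add up to
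\[
\sum_{|I|\ge2}\sum_{t\in I}\tau_t^\gamma\|B_I\|^2\le C\sum_ta_t\tau_t^{\gamma-1}\le C\sum_t\tau_t^{\gamma-1}.
\]
Applying Lemma \ref{mart} for each size of $I'$ yields
\begin{equation}\label{delta}
\sum_t\|\Delta_t\|^2=O_p(\ln T),\qquad\sum_t\tau_t^{1/2}\|\Delta_t\|^2=O_p(\sqrt T).
\end{equation}

By the chain rule, $-\partial S(\beta)/\partial b'=\sum_t(\Psi_t+\Delta_t)'X_t$. The Cauchy--Schwarz inequality and (\ref{delta}) give
\begin{equation}\label{jac}
\overline A:=-\frac1{nT}\frac{\partial S(\beta)}{\partial b'}=A_{n,T}+O_p\left(\sqrt{\frac{\ln T}{nT}}\right).
\end{equation}
Write $S(\beta+\delta)/(nT)=S(\beta)/(nT)-\overline A\delta+P(\delta)$. The polynomial $P$ has only terms of degree two or more, and its coefficients are $O_p(1)$ by Lemma \ref{coef}.

Given $\epsilon>0$, there is thus a fixed ball around zero with the following property. With probability at least $1-\epsilon$ in large samples, $\delta\mapsto\overline A^{-1}[S(\beta)/(nT)+P(\delta)]$ maps the ball into itself and is a contraction with constant $1/2$. On that event, $S(\beta+\delta)$ has exactly one root in the ball, and its norm is at most $2\|\overline A^{-1}S(\beta)\|/(nT)=O_p((nT)^{-1/2})$. Since $\widetilde\beta\pto\beta$, the corresponding solution is the one nearest to $\widetilde\beta$, apart from an event of vanishing probability. Hence
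\[
\sqrt{nT}(\widehat\beta-\beta)=\overline A^{-1}S(\beta)/\sqrt{nT}+O_p((nT)^{-1/2}).
\]
Part (b) follows from (\ref{score}) and (\ref{jac}). The bound on the coefficients of $P$ also gives $\widehat A\pto A$.

\medskip

\noindent{\em Part (c).} By (\ref{amax}), (\ref{bounds}), and A5, $\max_t\|\Psi_t\|^2\le Cn(a^*T)^{1/2}=o_p(nT)$. By A2, therefore,
\[
(nT)^{-2}\sum_tE\left(\|\Psi_t'v_t\|^4\,|\,\F_t\right)\le C(nT)^{-2}\sum_t\|\Psi_t\|^4\pto0.
\]
This is the conditional Lyapunov condition. Together with $\Omega_{n,T}\pto\Omega$, it gives $(nT)^{-1/2}\sum_t\Psi_t'v_t\dto N(0,\Omega)$ by the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). Integrability can be arranged by stopping, as in Lemma \ref{mart}. The same display shows that the martingale $(nT)^{-1}\sum_t\Psi_t'v_tv_t'\Psi_t-\Omega_{n,T}$ has conditional variance tending to zero, so it is $o_p(1)$.

It remains to replace $\Psi_t'v_t$ by $\xi_t(\widehat\beta)$. Because $S$ is affine in $u_t$ and $\Psi_t'\Lambda=0$, we have $\xi_t(\beta)=\Psi_t'v_t+\Delta_t'u_t$. By (\ref{amax}) and (\ref{delta}),
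\[
\sum_t\|\Delta_t'u_t\|^2\le Cn(a^*)^{1/2}\sum_t\tau_t^{1/2}\|\Delta_t\|^2\le Cn(a^*T)^{1/2}.
\]
By Lemma \ref{coef}, (\ref{amax}), and $\|\widehat\beta-\beta\|^2\le C/(nT)$,
\[
\sum_t\|\xi_t(\widehat\beta)-\xi_t(\beta)\|^2\le\frac{Cn}T\sum_ta_t^2(T/\tau_t)^{1/2}\le Cn(a^*T)^{1/2}.
\]
Both bounds are $o_p(nT)$. Hence $\widehat\Omega\pto\Omega$, and part (c) follows. \qed

\subsection*{Lemma \ref{proj_lemma} proof}

The probability of an event in $\I_i$ given $c$ is a shift-invariant function of $c$. It is constant because $c$ is ergodic. Thus $\I_i$ is independent of $c$. Moreover, an invariant event can be approximated by an event involving finitely many periods, and the latter can be shifted into the past without changing the approximation error. Thus $\I_i\subset\G_{i,t}$ for every $t$.

Let $\mathcal S$ be the set of variables $\alpha'f_0+\lambda_i'\pi$, with $\alpha\in L^2(\I_i)^r$ and $\pi\in L^2(c)^r$. Let $P_\lambda$ project $L^2(\I_i)$ onto the span of the entries of $\lambda_i$, and let $P_f$ project $L^2(c)$ onto the span of the entries of $f_0$. By independence, $\mathcal S$ is the kernel of $(1-P_\lambda)\otimes(1-P_f)$ in $L^2(\I_i)\otimes L^2(c)$, so it is closed.

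The weight $\omega_{i,0}$ is bounded above and away from zero. Each entry of $x_{i,0}$ therefore has a unique projection on $\mathcal S$ in the inner product weighted by $\omega_{i,0}$. This defines $\Gamma_i$, $\Pi_0$, and $x^*_{i,0}$, and shifting defines them for all $t$. The normal equations are (\ref{orth}), and they imply that the two expressions for $A_*$ agree. Finally, $x_{i,t}-x^*_{i,t}$ is $\G_{i,t-p}$-measurable. Hence $E(x^*_{i,t}x^{*\prime}_{i,t})\ge E[\text{Var}(x_{i,t}|\G_{i,t-p})]$, and $A_*$ is positive definite by A9. \qed

\subsection*{Theorem \ref{joint_thm} proof}

A \emph{block} consists of the main or reserved units over the main or initial periods. For arrays on a block, $\langle\cdot,\cdot\rangle$ denotes the average of the inner products of their entries, and $|\cdot|_2$ denotes the corresponding norm. For a matrix $B$, $P_B$ is the projection onto its column space and $M_B$ is the complementary projection. Four lemmas are needed. Each assumes the conditions of the theorem.

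\begin{alemma}\label{lln}
Over any block, the average of an integrable stationary function of $c$ and one unit's process converges in probability to its mean. Furthermore,
\begin{equation}\label{twoavg}
\frac1n\sum_{i=1}^n\max_{k\le T}\Big\|\frac1T\sum_{t=1}^kz^*_{i,t}f_t'\Big\|^2\pto0,\qquad
\frac1T\sum_{t=1}^T\Big\|\frac1n\sum_{i=1}^nz^*_{i,t}\lambda_i'\Big\|^2\pto0,
\end{equation}
and likewise for the initial periods.
\end{alemma}

\noindent{\em Proof}: By the conditional law of large numbers, a cross-sectional average differs from its mean given $c$ by a term that tends to zero in $L^1$. By stationarity, the $L^1$ norm does not depend on $t$. The ergodic theorem applies to the conditional means. This proves the first statement.

By (\ref{orth}) and the ergodic theorem, the maximum in (\ref{twoavg}) tends to zero almost surely for each $i$. After division by $1+T^{-1}\sum_t\|f_t\|^2$, it is at most $T^{-1}\sum_t\|z^*_{i,t}\|^2$, which is uniformly integrable. The mean of the ratio thus tends to zero, and it does not depend on $i$. Markov's inequality gives the first limit. The second is proved in the same way, using the conditional law of large numbers and dividing by $1+n^{-1}\sum_i\|\lambda_i\|^2$. \qed

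\medskip

Let $\Lambda_0$ contain the loadings of the reserved units, and let $F_0$ have rows $f_t'$ for the initial periods.

\begin{alemma}\label{pilot}
$\widetilde\beta\pto\beta$, and $\rank(\widetilde\Theta)=r$ wpa1. The basis $\widetilde\Lambda$ can be chosen so that the following hold: $\|W-\Lambda\|^2/n\pto0$; over both the initial and the main periods, the average of $\|g_t-f_t\|^2$ is $o_p(1)$; and $|\widetilde v-v|_2\pto0$ on both blocks of reserved units.
\end{alemma}

\noindent{\em Proof}: Work first on the block used in Step 1. Let $e_{j,t}$ be $x_{j,t}1(\|x_{j,t}\|\le\kappa)$ minus its mean given $\G_{j,t-p}$. By A9, we can fix $\kappa$ so large that $E(e_{j,t}x_{j,t}')$ is nonsingular.

Let $B$ be the $n_0\times T_0$ matrix formed from the $v_{j,t}$ or from one coordinate of the $e_{j,t}$. Given $c$, its rows are independent, its entries have mean zero and bounded fourth moments, and entries at least $p$ periods apart are uncorrelated. Hence $E\|BB'\|^2=O(n_0T_0^2+n_0^2T_0)$. The largest singular value of $B/\sqrt{n_0T_0}$ is therefore $O_p(m^{-1/4})$. It follows that, for every matrix $D$,
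\begin{equation}\label{op}
|\langle B,D\rangle|\le Cm^{-1/4}\rank(D)^{1/2}|D|_2.
\end{equation}

Set $\widetilde r:=\rank(\widetilde\Theta)$, $\delta:=\widetilde\beta-\beta$, $D:=\widetilde\Theta-\Lambda_0F_0'$, and $\eta_{j,t}:=x_{j,t}'\delta+D_{j,t}$. Comparing the criterion with its value at the truth gives $\widetilde r=O_p(m^{1/4})$ and
\begin{equation}\label{basic}
|\eta|_2^2+m^{-1/4}(\widetilde r-r)\le2\langle v,\eta\rangle+1/m.
\end{equation}
Take the inner product of $\eta$ with each coordinate of $e$. Lemma \ref{lln} and (\ref{op}) give $\|\delta\|\le C|\eta|_2+o_p(1)|D|_2$ wpa1. Also $|D|_2\le|\eta|_2+C\|\delta\|$. Hence $\|\delta\|+|D|_2\le C|\eta|_2$ wpa1.

By A7, the average of $x_{j,t}v_{j,t}$ is $O_p((n_0T_0)^{-1/2})$. With (\ref{op}), this gives
\[
2\langle v,\eta\rangle\le Cm^{-1/4}(r+\widetilde r)^{1/2}|\eta|_2\le|\eta|_2^2/2+Cm^{-1/2}(r+\widetilde r).
\]
So (\ref{basic}) implies $|\eta|_2^2/2+m^{-1/4}(\widetilde r-r)\le Cm^{-1/2}(r+\widetilde r)$. If $\widetilde r>r$, then $\widetilde r-r\ge(r+\widetilde r)/(2r+1)$, and the last inequality fails wpa1. Thus $\widetilde r\le r$ wpa1, and $|\eta|_2$, $\|\delta\|$, and $|D|_2$ are $o_p(1)$. By A8, the $r$th singular value of $\Lambda_0F_0'/\sqrt{n_0T_0}$ has a positive limit. Hence $\widetilde r=r$ wpa1.

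Since $M_{\widetilde\Theta}\Lambda_0F_0'=-M_{\widetilde\Theta}D$, we have $\|M_{\widetilde\Theta}\Lambda_0\|=o_p(\sqrt{n_0})$. So $\widetilde\Lambda:=P_{\widetilde\Theta}\Lambda_0$ is a basis wpa1, and $\|\widetilde\Lambda-\Lambda_0\|=o_p(\sqrt{n_0})$. Let a superscript $0$ refer to the reserved units. Then
\begin{equation}\label{gf}
g_t-f_t=(\widetilde\Lambda'\widetilde\Lambda)^{-1}\widetilde\Lambda'\left[(\Lambda_0-\widetilde\Lambda)f_t-X_t^0\delta+v_t^0\right].
\end{equation}
Here $\widetilde\Lambda'v_t^0=\Lambda_0'v_t^0+(\widetilde\Lambda-\Lambda_0)'v_t^0$ and $E\|\Lambda_0'v_t^0\|^2=O(n_0)$. The claim about $g_t$ follows. The claim about $\widetilde v$ follows from $\widetilde v_t-v_t^0=\Lambda_0f_t-\widetilde\Lambda g_t-X_t^0\delta$.

Finally, let $G_0$ have rows $g_t'$ for the initial periods, and let $X_{(i)}$ and $v_{(i)}$ stack unit $i$'s values over those periods. Then
\[
w_i-\lambda_i=(G_0'G_0)^{-1}G_0'\left[(F_0-G_0)\lambda_i-X_{(i)}\delta+v_{(i)}\right].
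\]
Since $\|G_0-F_0\|=o_p(\sqrt{T_0})$ and $E\|F_0'v_{(i)}\|^2=O(T_0)$, the claim about $W$ follows in the same way. \qed

\medskip

The estimator does not depend on the basis, so the one in Lemma \ref{pilot} is used from now on.

\begin{alemma}\label{weights}
On both blocks of main units, $|\widetilde\omega x^*-z^*|_2\pto0$.
\end{alemma}

\noindent{\em Proof}: Let $\sigma^2_{L,i,t}$ be the mean of $v_{i,t}^2$ given $c$ and the cell of unit $i$ in period $t$. As $L$ grows, these conditioning $\sigma$-fields increase to the one generated by $c$, the $x_{i,s}$ for $s\le t$, and the $y_{i,s}$ for $s<t$. Up to null sets, that is $\G_{i,t}$, because averages of past values of $f_s(y_{i,s}-x_{i,s}'\beta)$ converge to $\Sigma_f\lambda_i$. Martingale convergence gives $E|\sigma^2_{L,i,t}-\sigma^2_{i,t}|\rightarrow0$, and this mean does not depend on $i$ or $t$.

Fix $t$. For cell $\ell$, let $p_\ell$ be its probability given $c$, $s_\ell$ the value of $\sigma^2_{L,i,t}$ on it, and $k_\ell$ the number of reserved units in it. Given $c$ and the reserved units, a main unit falls in cell $\ell$ with probability $p_\ell$. The conditional mean of $\min(1,|\widetilde\sigma^2_{i,t}-\sigma^2_{L,i,t}|)$ is therefore at most
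\[
\sum_\ell p_\ell1(k_\ell<n_0p_\ell/2)+\frac2{n_0}\sum_\ell\Big|\sum_{j\text{ in }\ell}(v_{j,t}^2-s_\ell)\Big|+\frac2{n_0}\sum_j|\widetilde v_{j,t}^2-v_{j,t}^2|.
\]
The first term has mean at most $4N_L/n_0$, by Chebyshev's inequality. Given $c$, the inner sum in the second term has mean zero and variance at most $Mn_0p_\ell$. That term thus has mean at most $2(MN_L/n_0)^{1/2}$. The time average of the third term is $o_p(1)$ by Lemma \ref{pilot}.

The function $\omega(\cdot)$ is bounded and Lipschitz, so $|\widetilde\omega-\omega|_2\pto0$. To finish, treat separately the entries with $\|x^*_{i,t}\|\le\kappa$ and the others, apply Lemma \ref{lln} to the latter, and let $\kappa\rightarrow\infty$. \qed

\medskip

Let $Z_t^*$ have rows $z^{*\prime}_{i,t}$.

\begin{alemma}\label{instr}
$\sum_{t=1}^T\|Z_t-Z_t^*\|^2=o_p(nT)$, and $\|Z_t\|^2\le C(\|X_t\|^2+n\|g_t\|^2)$ for all $t$.
\end{alemma}

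\noindent{\em Proof}: Step 4 treats each regressor separately, so take $K=1$. Let $\mathcal T$ be a linear space of arrays on a block, and let $P_{\mathcal T}$ be the unweighted projection onto it. If $\widehat q$ is the residual from the $\widetilde\omega$-weighted projection of an array $q$ on $\mathcal T$, then
\begin{equation}\label{wls}
|\widehat q-x^*|_2\le C\min_{\phi\in\mathcal T}|q-x^*-\phi|_2+C|P_{\mathcal T}(\widetilde\omega x^*)|_2.
\end{equation}
Indeed, the first term bounds the residual of $q-x^*$, because the weights are bounded above and away from zero. The second bounds the weighted projection $\phi^*$ of $x^*$, because $\langle\widetilde\omega\phi^*,\phi^*\rangle=\langle\widetilde\omega x^*,\phi^*\rangle$.

In the initial periods, take $q=x$ and let $\mathcal T$ consist of the arrays $\alpha_i'g_t+w_i'\pi_t$. For any matrix $B$, $\|P_{\mathcal T}B\|\le\|P_WB\|+\|BP_{G_0}\|$. Lemma \ref{pilot} gives $\|P_W-P_\Lambda\|\pto0$ and $\|P_{G_0}-P_{F_0}\|\pto0$. So the second term in (\ref{wls}) is $o_p(1)$, by Lemma \ref{weights} and (\ref{twoavg}). The first is also $o_p(1)$, as is seen by taking $\phi_{i,t}=\Gamma_ig_t+\Pi_tw_i$.

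Stack the rows $\Gamma_i$, $\widetilde\Gamma_i$, $\Pi_t$, and $\widetilde\Pi_t$ into matrices. What has been shown implies
\[
|(\widetilde\Gamma-\Gamma)G_0'+W(\widetilde\Pi-\Pi)'|_2\pto0.
\]
Premultiply by $M_W$ and use $G_0'G_0/T_0\pto\Sigma_f$. This gives $\|M_W(\widetilde\Gamma-\Gamma)\|=o_p(\sqrt n)$.

In the main periods, take $q_{i,t}=x_{i,t}-\widetilde\Gamma_ig_t$ and let $\mathcal T$ consist of the arrays $w_i'\pi_t$. The second term in (\ref{wls}) is $o_p(1)$ as before. So is the first, because the $t$th column of $M_W(q-x^*)$ is
\[
M_W\left[(\Gamma-\widetilde\Gamma)g_t+\Gamma(f_t-g_t)+(\Lambda-W)\Pi_t'\right].
\]
Hence $|\widehat q-x^*|_2\pto0$. The instruments are $\widetilde\omega\widehat q$, so Lemma \ref{weights} gives the first claim. The second follows from $\|Z_t\|\le C\|M_W(X_t-\widetilde\Gamma g_t)\|$ and $\|M_W\widetilde\Gamma\|=O_p(\sqrt n)$. \qed

\medskip

The conditions of Theorem \ref{bias_thm} can now be verified. Let $\F_t$ be generated by the entire processes of the reserved units and by $\G_{1,t},\ldots,\G_{n,t}$. The event that $P_{\widetilde\Theta}\Lambda_0$ fails to be a basis belongs to $\F_1$ and has vanishing probability. On that event, set all instruments to zero. Given $\F_t$, the errors $v_{1,t},\ldots,v_{n,t}$ are independent, and each has the distribution it has given $\G_{i,t}$. So A1 holds, and A2 holds with $3M$ in place of $M$.

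By (\ref{gf}) and Lemma \ref{instr}, $a_t\le C\overline a_t$, where
\[
\overline a_t:=\|f_t\|^2+(\|X_t\|^2+\|v_t\|^2)/n+(\|X_t^0\|^2+\|v_t^0\|^2)/n_0.
\]
This sequence is stationary, and it is uniformly integrable as $n$ and $n_0$ vary. The maximal ergodic inequality, applied in reverse time, gives $\Pr(\max_t\tau_t^{-1}\sum_{s\ge t}\overline a_s>x)\le E(\overline a_1)/x$. Together with Lemma \ref{pilot}, this verifies A3. Uniform integrability gives $T\Pr(\overline a_1>\epsilon T)\rightarrow0$ for each $\epsilon>0$. Hence $\max_ta_t=o_p(T)$.

Set $d:=\det(\Sigma_\lambda)\det(\Sigma_f)>0$. I next show that
\begin{equation}\label{close}
\sum_t\|\Psi_t-dZ_t^*\|^2=o_p(nT).
\end{equation}
Step 4 makes $W'Z_t=0$, so $QZ_t=\det(R)Z_t-W\adj(R)'(\Lambda-W)'Z_t/n$. Also $R\pto\Sigma_\lambda$. Lemmas \ref{pilot} and \ref{instr} therefore give
\begin{equation}\label{qz}
\sum_t\|QZ_t-\det(\Sigma_\lambda)Z_t^*\|^2=o_p(nT).
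\end{equation}

Fix $\epsilon\in(0,1)$, and consider the periods $t\le(1-\epsilon)T$. Uniformly over these periods, $H_t\pto\Sigma_f$, by the ergodic theorem and Lemma \ref{pilot}. The sum of $\|\det(H_t)QZ_t-dZ_t^*\|^2$ over them is thus $o_p(nT)$. The rest of $\Psi_t$ in (\ref{psi}) has norm at most
\[
\|g_t\|\,\Big\|\sum_{s<t}\frac{[\adj(H_s)f_s]\otimes QZ_s}{T-s}\Big\|.
\]
In this sum, replace $H_s$ by $\Sigma_f$ and $QZ_s$ by $\det(\Sigma_\lambda)Z_s^*$. By (\ref{qz}), the Cauchy--Schwarz inequality, and $T-s\ge\epsilon T$, the change is $o_p(\sqrt n)$ uniformly in $t$. By summation by parts, the resulting sum has norm at most a constant times $(\epsilon T)^{-1}\max_k\|\sum_{s=1}^kf_s\otimes Z_s^*\|$. That is $o_p(\sqrt n)$ by (\ref{twoavg}). Since $\sum_t\|g_t\|^2=O_p(T)$, the periods $t\le(1-\epsilon)T$ contribute $o_p(nT)$ to (\ref{close}).

For the remaining periods, (\ref{abel}) and (\ref{bounds}) bound the sum of $\|\Psi_t\|^2$ by $CnT(\epsilon+1/T)^{1/2}$, where $C$ does not depend on $\epsilon$. The sum of $\|Z_t^*\|^2$ over these periods has mean at most $n(\epsilon T+1)E\|z^*_{1,1}\|^2$. Letting $\epsilon\rightarrow0$ proves (\ref{close}).

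The $\sigma^2_{i,t}$ are bounded. So (\ref{close}) and Lemma \ref{lln} give $A_{n,T}\pto dA_*$ and $\Omega_{n,T}\pto d^2\Omega_*$. Together with $\widetilde\beta\pto\beta$, this verifies A4 and A5. Moreover, $Z_t^*$ is $\F_t$-measurable, so Lemma \ref{mart} and (\ref{close}) give $\sum_t(\Psi_t-dZ_t^*)'v_t=o_p(\sqrt{nT})$. The theorem now follows from parts (b) and (c) of Theorem \ref{bias_thm}, for $d$ cancels. \qed

\subsection*{Theorem \ref{eff_thm} proof}

Under the added condition, $\omega_{i,t}=1/\sigma^2_{i,t}$. Hence $\Omega_*=A_*$, which gives the formula for $V_*$.

Fix a local alternative, and set $s_{i,t}:=x_{i,t}'\delta+\alpha_i'f_t+\lambda_i'\pi_t$. Both $s_{i,t}$ and $\alpha_i'\pi_t$ are square-integrable, because $\I_i$ is independent of $c$. Hence $\max_{i,t}|\mu_{i,t}|\pto0$ under the original distribution, and wpa1 no shift is used.

Consider the larger experiment in which $c$, the $\lambda_i$, and the presample are also observed. Every estimator is a statistic in that experiment. By a Taylor expansion and Lemma \ref{lln}, whose proof applies equally to the whole sample, the log likelihood ratio is, wpa1,
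\[
\sum_{i,t}\ln(1+\mu_{i,t}\rho_{i,t})=\frac1{\sqrt N}\sum_{i,t}s_{i,t}\rho_{i,t}-\frac12E(s_{i,t}^2\rho_{i,t}^2)+o_p(1).
\]
Order the observations by period, and by unit within a period. The pairs $(z^*_{i,t}v_{i,t},s_{i,t}\rho_{i,t})$ are then identically distributed, square-integrable martingale differences. Their average conditional variance converges by Lemma \ref{lln}, so their normalized sum is asymptotically normal. The observations set aside are a vanishing fraction of the total and do not affect this limit.

By Theorem \ref{joint_thm} and (\ref{orth}), the limit covariance between $\sqrt N(\widehat\beta-\beta)$ and the log likelihood ratio is
\[
A_*^{-1}E(z^*_{i,t}v_{i,t}\rho_{i,t}s_{i,t})=A_*^{-1}E(z^*_{i,t}s_{i,t})=\delta.
\]
Le Cam's third lemma gives $\sqrt N(\widehat\beta-\beta)-\delta\dto N(0,V_*)$ under the alternative. Thus $\widehat\beta$ is regular.

For the bound, take $\alpha_i=-\Gamma_i'\delta$ and $\pi_t=-\Pi_t'\delta$, so that $s_{i,t}=x^{*\prime}_{i,t}\delta$. For $\kappa^2>M/\underline s$, set $v^\kappa_{i,t}:=v_{i,t}1(|v_{i,t}|\le\kappa)$ and
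\[
\rho_{i,t}:=\frac{v^\kappa_{i,t}-E(v^\kappa_{i,t}|\G_{i,t})}{E[(v^\kappa_{i,t})^2|\G_{i,t}]}.
\]
By A7, the denominator is at least $\sigma^2_{i,t}-M/\kappa^2$. So this choice is admissible, and
\[
1/\sigma^2_{i,t}\le E(\rho_{i,t}^2|\G_{i,t})\le1/(\sigma^2_{i,t}-M/\kappa^2).
\]
The family indexed by $\delta$ is locally asymptotically normal with information $J_\kappa:=E(\rho_{i,t}^2x^*_{i,t}x^{*\prime}_{i,t})$. H\'ajek's (1970) convolution theorem states that, in such a family, the limit distribution of a regular estimator is the convolution of $N(0,J_\kappa^{-1})$ with another distribution. Hence $V-J_\kappa^{-1}$ is positive semidefinite. As $\kappa\rightarrow\infty$, $J_\kappa\rightarrow A_*=V_*^{-1}$, which completes the proof. \qed

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Ahn, S. C., Y. H. Lee, and P. Schmidt (2013). Panel data models with multiple time-varying individual effects. \emph{Journal of Econometrics} 174, 1--14.
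\item Alvarez, J., and M. Arellano (2003). The time series and cross-section asymptotics of dynamic panel data estimators. \emph{Econometrica} 71, 1121--1159.
\item Arellano, M., and O. Bover (1995). Another look at the instrumental variable estimation of error-components models. \emph{Journal of Econometrics} 68, 29--51.
\item Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77, 1229--1279.
\item Bai, J. (2023). Efficiency of QMLE for dynamic panel data models with interactive effects. arXiv:2312.07881.
\item Bai, J., and P. Mones (2025). Global identification of dynamic panel models with interactive effects. arXiv:2504.14354.
\item Bai, J., and S. Ng (2002). Determining the number of factors in approximate factor models. \emph{Econometrica} 70, 191--221.
\item Bickel, P. J. (1982). On adaptive estimation. \emph{Annals of Statistics} 10, 647--671.
\item Bonhomme, S., K. Dano, and B. S. Graham (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.
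\item Bruns, W., and U. Vetter (1988). \emph{Determinantal Rings}. Lecture Notes in Mathematics 1327. Springer.
\item H\'ajek, J. (1970). A characterization of limiting distributions of regular estimates. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 14, 323--330.
\item Hall, P., and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hayakawa, K. (2009). A simple efficient instrumental variable estimator for panel AR($p$) models when both $N$ and $T$ are large. \emph{Econometric Theory} 25, 873--890.
\item Holtz-Eakin, D., W. Newey, and H. S. Rosen (1988). Estimating vector autoregressions with panel data. \emph{Econometrica} 56, 1371--1395.
\item Juodis, A., and V. Sarafidis (2022). An incidental parameters free inference approach for panels with common shocks. \emph{Journal of Econometrics} 229, 19--54.
\item Kaddoura, Y. (2026). Interactive effects with a fixed number of units: Identification and estimation. arXiv:2612.21985.
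\item Kuersteiner, G. M., and I. R. Prucha (2020). Dynamic spatial panel models: Networks, common shocks, and sequential exogeneity. \emph{Econometrica} 88, 2109--2146.
\item Moon, H. R., and M. Weidner (2017). Dynamic linear panel regression models with interactive fixed effects. \emph{Econometric Theory} 33, 158--195.
\item Phillips, R. F. (2024). Forward orthogonal deviations GMM and the absence of large sample bias. arXiv preprint, first posted December 2022, version of July 2024.
\item Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. \emph{Econometrica} 55, 875--891.
\item Stone, C. J. (1977). Consistent nonparametric regression. \emph{Annals of Statistics} 5, 595--620.
\end{list}

\end{document}
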